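# Error Decay and Noise Thresholds for Gaussian Phase-Only Measurements with Worst-Case Phase Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of an $s$-sparse signal of $\mathbb C^n$, up to a complex factor, from the phases of $m$ complex Gaussian measurements, when an adversary may rotate every phase by up to $\tau$. Known error bounds contain a term proportional to $\tau$ that does not decrease with $m$. We remove this floor. For $\tau\le\tau_0<\pi/2$ and $m$ large compared to $s\log(en/s)$, convex programming estimates any fixed signal with error $O(\tau\sqrt{s\log(en/s)/m})$, with high probability. For $s\ge2$, no decoder achieves a better order. For every fixed $\tau<\pi$ and large $m$, the signal can still be located near a subspace of dimension $L=\lfloor\pi/(\pi-\tau)\rfloor$, and if $n\ge L$ no sensing matrix allows a smaller dimension. For $\pi/2\le\tau<\pi$, a tensor form of projected back-projection finds such a subspace in polynomial time from $s^{D(\tau)}$ measurements, up to logarithms, where $D(\tau)\sim\pi/(\pi-\tau)$ as $\tau\to\pi$. For $s\le\sqrt n$, low-degree polynomial tests need the same exponent to detect the signal.

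## I. Introduction

Phase-only compressive sensing (PO-CS) seeks a sparse signal from the phases of its complex measurements. It descends from the work of Oppenheim and Lim on Fourier phases [2], and Boufounos introduced it as a complex counterpart of one-bit sensing [3]. Since the phases are the only data, a basic question is how accurately they must be known.

Feuillen, Davies, Vandendorpe and Jacques [1] allowed an arbitrary error of at most $\tau$ on each phase. They bounded the error of projected back-projection (PBP) by $2\sqrt{5\delta}+4\tau$ under an $(\ell_1,\ell_2)$ restricted isometry property (RIP) with constant $\delta$. The noiseless Gaussian problem is now well understood: exact recovery was proved by Jacques and Feuillen [4], made uniform by Chen and Ng [5], and its phase transition was located in [7].

With noise, the guarantees of [4]–[6] require a small $\tau$ and give an error $O(\tau)$, however large $m$ is. Chen, Ng and Scarlett [6] also give a lower bound of order $\tau$ up to logarithms. Our results imply that a bound of that size is confined to $m$ within logarithmic factors of $s$. Whether a robust algorithm exists at larger noise levels, up to $\pi$, was left open in [4, Rem. 4.4 of the arXiv version].

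We treat the whole range $0\le\tau<\pi$. All upper bounds concern complex Gaussian matrices and hold with high probability.

- For $\tau\le\tau_0<\pi/2$ and $m\ge Cs\log(en/s)$, the error for a fixed signal is $O(\tau\sqrt{s\log(en/s)/m})$. A larger logarithm covers all signals at once (Thm. 5). Worst-case phase noise thus has the same rate as *white* noise in linear compressive sensing.
- The first rate is optimal for Gaussian matrices if $s\ge2$. The uniform rate is optimal among all matrices, up to the logarithm, if $s\ge3$ (Thm. 6).
- At each of the levels $\pi/2,\,2\pi/3,\,3\pi/4,\dots$, the unavoidable ambiguity gains exactly one dimension, as long as $n$ allows it (Thm. 8).
- For fixed $\tau\in[\pi/2,\pi)$, this dimension is attained in polynomial time from about $s^{D(\tau)}$ measurements (Thm. 10). For $s\le\sqrt n$, a lower bound for low-degree tests matches this exponent (Thm. 11).

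Our proofs use the measurements of *small* amplitude. This is related to localization in the learning of halfspaces [8]. Sec. VII borrows from [9] the idea of refining a subspace with conditional moments. Its exponent $D(\tau)$ is a worst-case analogue of the generative exponent of [10], whose role for sparse signals and a fixed noise law is studied in [11].

**Notations and conventions:** The variable $\gamma$ is complex Gaussian with $\mathbb E|\gamma|^2=1$, and a *Gaussian matrix* has independent entries with this law. The rows of $\Phi$ are $\phi_i$. We write $a\cdot b=\sum_ja_jb_j$ and $\langle a,b\rangle=a\cdot\bar b$. The canonical basis is $(e_j)$, and $\Sigma_s$ is the set of $s$-sparse unit vectors of $\mathbb C^n$. The operator $\mathsf H_t$ keeps the $t$ largest entries, and $d(x,V)$ is the Euclidean distance from $x$ to a set $V$. We set
$$K_\omega=\{\rho e^{\mathrm i\theta}:\rho\ge0,\ |\theta|\le\omega\},\quad \|h\|_*=\|h\|_2+\tfrac{\|h\|_1}{\sqrt s},\quad k_0=s\log\tfrac{en}{s},\quad \ell=\log(emn).$$
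Constants $C,c>0$ may change between occurrences. They depend only on $\tau_0$ in Secs. III–IV, are absolute in Sec. V, and depend only on $\tau$ afterwards.

## II. Phase-only sensing model

A signal $x\in\Sigma_s$ is observed through $\Phi\in\mathbb C^{m\times n}$ as
$$z=\operatorname{sign}(\Phi x+\eta)\odot e^{\mathrm i\xi},\qquad\|\xi\|_\infty\le\tau,\quad\|\eta\|_\infty\le\sigma,\tag{1}$$
where $\operatorname{sign}\zeta=\zeta/|\zeta|$ and $\operatorname{sign}0=1$. The levels $\tau,\sigma$ are known, and the noises may depend on $\Phi$ and $x$. The model of [1] is the case $\sigma=0$.

A constant $\xi$ mimics a global rotation of $x$. We therefore measure the error by $d(x,\mathbb C\hat x)$, the sine of the angle between two complex lines, which is a metric on lines. Real signals do not have this ambiguity and are treated after Thm. 2.

To see why no floor should remain, take a unit vector $w\perp x$. The $i$th phases of $x$ and $x+\varepsilon w$ differ by about $\varepsilon|\phi_i\cdot w|/|\phi_i\cdot x|$. About $k$ Gaussian rows satisfy $|\phi_i\cdot x|\le\sqrt{k/m}$. On these rows, the noise cannot hide a perturbation $\varepsilon\gg\tau\sqrt{k/m}$.

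Our decoder exploits these rows without identifying them. Fix $\tau\le\tau_0<\pi/2$ and put
$$J=\lceil\pi/(\pi-2\tau_0)\rceil,\qquad\tau'=(1+1/J)\tau<\pi/2,\qquad\Theta=\{j\tau/J:j\in\mathbb Z,\ |j|\le J\}.$$
The estimate $\hat x$ is the $u$-component of any solution of
$$\min_{u,\,y,\,\theta\in\Theta}\|u\|_1\quad\text{s.t.}\quad\bar z_iy_i\in K_{\tau'}\ \ \forall i,\quad\langle y,z\rangle=me^{\mathrm i\theta},\quad\|y-\Phi u\|_\infty\le\frac{2\sigma}{\cos\tau_0}.\tag{2}$$
This amounts to at most $2J+1$ second-order cone programs. It widens the phase-consistency constraints of [3], [4] to sectors.

## III. Bound on the reconstruction error

Let $\omega_1=3\pi/4+\tau_0/2<\pi$, and define on $\mathbb C$
$$F(\zeta)=d(\zeta,K_{\omega_1}\cup\mathbb R),\qquad\chi(\zeta)=\bar\zeta\,\big(\tfrac14-\big||\zeta|-\tfrac34\big|\big)_+ .$$
The function $F$ is 1-Lipschitz and positively homogeneous, and $\mu:=\mathbb EF(\gamma)>0$. The function $\chi$ is 2-Lipschitz, bounded by 1, and nonzero only for $1/2<|\zeta|<1$.

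**Definition.** Given $x\in\Sigma_s$ and $r,\delta\in(0,1)$, set $\chi_i=\chi((\Phi x)_i/r)$ and $Z=\sum_i|\chi_i|$. The matrix $\Phi$ satisfies the *local $(\ell_1,\ell_2)$-RIP$(x,r,\delta)$* if $Z>0$ and
$$\big|\tfrac1m\|\Phi h\|_1-\tfrac{\sqrt\pi}2\|h\|_2\big|\le\delta\|h\|_*\quad\text{for all }h\in\mathbb C^n,\tag{3}$$
$$\textstyle\sum_iF\big(\chi_i(\Phi h)_i\big)\ge Z\,\big(\mu\|h\|_2-\delta\|h\|_*\big)\quad\text{for all }h\perp x.\tag{4}$$

Condition (3) is the RIP of [1], rescaled and extended to all vectors. Condition (4) involves only the measurements of amplitude about $r$.

**Lemma 1.** *If $\rho\ge0$, $\omega\le\omega_1$ and $\rho+b\in K_\omega$, then $F(b)\le2\omega\rho$.*

*Proof.* If $\omega\ge\pi/4$, then $F(b)\le F(\rho+b)+\rho=\rho\le2\omega\rho$. Let $\omega<\pi/4$. If $\Re b\ge0$, then $F(b)=0$. Otherwise, $F(b)\le|\Im b|\le\Re(\rho+b)\tan\omega\le2\omega\rho$. ∎

**Theorem 2.** *There is $\delta_0>0$, depending only on $\tau_0$, with the following property. Let $\tau\le\tau_0$, $r\le\delta_0$ and $\sigma\le\delta_0r$. If $\Phi$ satisfies the local $(\ell_1,\ell_2)$-RIP$(x,r,\delta_0)$, then every observation (1) leads to*
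$$d(x,\mathbb C\hat x)\le C(\tau r+\sigma).$$

*Proof.* The constants below do not depend on $\delta_0$, which is taken small enough.

*Feasibility.* Let $y^0=\Phi x+\eta$ and $a=\langle y^0,z\rangle/m$. By (3), $\|y^0\|_1/m\in[1/2,1]$. Each $\bar z_iy_i^0$ lies in the convex cone $K_\tau$, so $a\in K_\tau$ and $\frac12\cos\tau_0\le|a|\le1$. If $\theta\in\Theta$ is within $\tau/J$ of $\arg a$, the pair $a^{-1}e^{\mathrm i\theta}(x,y^0)$ is feasible.

Let $(u,y)$ be $|a|$ times an optimal pair, with angle $\hat\theta$. Then $\|u\|_1\le\|x\|_1$ and $\|y-\Phi u\|_\infty\le C\sigma$.

*Effective sparsity of the error.* Write $u=\alpha x+h$ with $h\perp x$, and let $\alpha_0=e^{\mathrm i(\hat\theta-\arg a)}$. We have $\langle y,z\rangle/m=\alpha_0a$ and $|\langle\Phi x,z\rangle/m-a|\le\sigma$. Together with (3), this gives
$$|\alpha-\alpha_0|\le C\big(\sigma+\tfrac1m\|\Phi h\|_1\big)\le C(\sigma+\|h\|_2+\delta_0\|h\|_*).$$
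With $S=\operatorname{supp}x$, we also have $\|x\|_1\ge|\alpha|\|x\|_1-\|h_S\|_1+\|h_{S^c}\|_1$. Hence $\|h\|_*\le3\|h\|_2+|\alpha-\alpha_0|$. Absorbing the term in $\delta_0$ yields
$$\|h\|_*+|\alpha-\alpha_0|\le C(\|h\|_2+\sigma).\tag{5}$$

*Small measurements.* Take $i$ with $\chi_i\ne0$, and put $g=(\Phi x)_i$, so that $r/2<|g|<r$. Since $|\arg(1+\zeta)|\le\pi|\zeta|$, the angle between $g$ and $y_i^0$ is at most $2\pi\sigma/r$. Therefore
$$\operatorname{sign}(\bar g)\,y_i\in K_\omega,\qquad\omega=\tau+\tau'+2\pi\sigma/r\le\omega_1 .$$
Let $b=\operatorname{sign}(\bar g)(\Phi h)_i$. Then $\operatorname{sign}(\bar g)y_i$ is within $|\alpha-1|r+C\sigma$ of $|g|+b$. Lemma 1, (5) and $|\alpha_0-1|\le2\tau$ now give
$$F(b)\le2\omega r+|\alpha-1|r+C\sigma\le C(\tau r+\sigma+r\|h\|_2).$$
Since $F(\chi_i(\Phi h)_i)=|\chi_i|F(b)$, summing over $i$ and using (4) and (5) gives
$$\mu\|h\|_2\le C(\tau r+\sigma)+C\delta_0\|h\|_2 .$$
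Thus $\|h\|_2\le C(\tau r+\sigma)$. By (5), $|\alpha|\ge1/2$, and so $d(x,\mathbb Cu)=\|h\|_2/\|u\|_2\le2\|h\|_2$. ∎

For real signals, restrict (2) to real $u$ and normalize by $\Re\langle y,z\rangle=m$. The same proof, with $a=\Re\langle y^0,z\rangle/m$ and $\alpha_0=1$, then bounds the ordinary error $\|x-\hat x/\|\hat x\|_2\|_2$ by $C(\tau r+\sigma)$.

## IV. The local $(\ell_1,\ell_2)$-RIP of complex Gaussian matrices

The next two lemmas use classical tools from [12].

**Lemma 3.** *Let $a_i$ be independent integrable complex random vectors, and $\mathcal T$ a bounded set containing $0$. Let $f_i:\mathbb C\to\mathbb R$ be $\lambda_i$-Lipschitz with $f_i(0)=0$. With independent copies $\gamma_i$ of $\gamma$,*
$$\mathbb E\sup_{h\in\mathcal T}\Big|\sum_i\big(f_i(a_i\cdot h)-\mathbb Ef_i(a_i\cdot h)\big)\Big|\le C\,\mathbb E\sup_{h\in\mathcal T}\Big|\sum_i\lambda_i\gamma_i\,a_i\cdot h\Big| .$$

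*Proof.* Symmetrize with standard real Gaussian variables $g_i$. The process $\sum_ig_if_i(a_i\cdot h)$ is symmetric and vanishes at $0$, so dropping the absolute value costs a factor 2. Given the $a_i$, its increments have no larger variance than those of $\sqrt2\,\Re\sum_i\lambda_i\gamma_ia_i\cdot h$. The Sudakov–Fernique inequality concludes. ∎

**Lemma 4.** *Let $\Phi$ be Gaussian, $k\ge k_0$, and let the $f_i$ above be positively homogeneous. With probability at least $1-e^{-k}$, for all $h\in\mathbb C^n$,*
$$\Big|\sum_if_i((\Phi h)_i)-\|h\|_2\sum_i\mathbb Ef_i(\gamma)\Big|\le C\|\lambda\|_2\sqrt k\,\|h\|_* .$$

*Proof.* We have $|\phi\cdot h|\le\|\mathsf H_s\phi\|_2\|h\|_*$, and $\mathbb E\|\mathsf H_s\phi\|_2\le C\sqrt{k_0}$ for a Gaussian row $\phi$. By Lemma 3, the supremum of the left side over $\|h\|_*\le1$ has mean at most $C\|\lambda\|_2\sqrt{k_0}$. This supremum is a $\|\lambda\|_2$-Lipschitz function of $\Phi$, so Gaussian concentration applies. ∎

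**Theorem 5.** *Let $\Phi$ be Gaussian, $\tau\le\tau_0<\pi/2$ and $\sigma\le c$. Fix $x\in\Sigma_s$ and let $k=s\log(en/s)$. If $m\ge Ck$, then with probability at least $1-3e^{-k}$, for all noises in (1),*
$$d(x,\mathbb C\hat x)\le C\big(\tau\sqrt{k/m}+\sigma\big).$$
*With $k=s\log(emn)$, the same statement holds simultaneously for all $x\in\Sigma_s$.*

*Proof.* Take $r=\max(A\sqrt{k/m},\sigma/\delta_0)$ with $A$ a large constant. The hypotheses ensure $r\le\delta_0$, so it suffices to verify the assumption of Thm. 2. Lemma 4 with $f_i=|\cdot|$ gives (3).

Fix $x$. Since $\mathbb E|\chi_i|\ge cr^2$, Chernoff's bound gives $Z\ge cmr^2\ge cA^2k$, except with probability $e^{-k}$. The restriction of $\Phi$ to $x^\perp$ is independent of $\Phi x$. We may therefore condition on $\Phi x$ and apply Lemma 4 on $x^\perp$ with $f_i(\zeta)=F(\chi_i\zeta)$. Here $\mathbb Ef_i(\gamma)=\mu|\chi_i|$ and $\|\lambda\|_2^2\le Z$. This proves (4) with $\delta=C\sqrt{k/Z}\le C/A\le\delta_0/2$.

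For $k=s\ell$, take an $m^{-4}$-net of the unit sphere of each support. This gives at most $n^s(3m^4)^{2s}\le e^{8k}$ points. Apply the previous paragraph to all of them, with $9k$ in place of $k$ and a larger $A$.

Given $x\in\Sigma_s$ and $h\perp x$, let $x'$ be a nearest net point on the same support, and let $h'=h-\langle h,x'\rangle x'$. Then $\|x-x'\|_*\le2m^{-4}$ and $\|h-h'\|_*\le2m^{-4}\|h\|_2$. By (3), $\|\Phi v\|_1\le m\|v\|_*$ for all $v$. As $r\ge m^{-1/2}$, the weights of $x$ and $x'$ satisfy $\sum_i|\chi_i-\chi_i'|\le4m^{-5/2}$. Replacing $(x',h')$ by $(x,h)$ thus changes each side of (4) by at most $Cm^{-3/2}\|h\|_*$. Since $Z\ge1$, (4) holds at $x$ with $\delta=\delta_0$. ∎

## V. Tightness of the bound

From now on, $\sigma=0$. We use Ball's complex plank theorem [13]: if $a_i$ are unit vectors of a complex Hilbert space and $t_i\ge0$ satisfy $\sum_it_i^2\le1$, then some unit vector $x$ has $|\langle x,a_i\rangle|\ge t_i$ for all $i$.

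**Theorem 6.** *Let $0<\tau<\pi/2$, and consider any decoder.*

*(i) If $s\ge3$, then for every $\Phi\in\mathbb C^{m\times n}$, some $x\in\Sigma_s$ and some admissible noise give*
$$d(x,\mathbb C\hat x)\ge\tfrac1{\sqrt2}\min\big(1,\ \sqrt{(s-2)/m}\,\sin\tau\big).$$

*(ii) If $s\ge2$, $m\ge k_0$ and $\Phi$ is Gaussian, there is a fixed $x\in\Sigma_s$ for which, with probability at least $1/2$, some admissible noise gives $d(x,\mathbb C\hat x)\ge c\tau\sqrt{k_0/m}$.*

*Proof.* (i) Keep $s$ columns of $\Phi$ and ignore the zero rows. For a uniformly random unit $w\in\mathbb C^s$, the variable $B_i=|\phi_i\cdot w|^2/\|\phi_i\|_2^2$ has law $\mathrm{Beta}(1,s-1)$. Thus $\mathbb E[B_i/(1-B_i)]=1/(s-2)$. With $r^2=(s-2)/m$, we can fix $w$ such that the numbers $t_i^2=r^2B_i/(1-B_i)$ sum to at most 1.

On $w^\perp$, the $i$th row has norm $\|\phi_i\|_2\sqrt{1-B_i}$. The plank theorem therefore gives a unit $x\perp w$ with $|\phi_i\cdot x|\ge r|\phi_i\cdot w|$ for all $i$. For $\varepsilon=\min(1,r\sin\tau)$, both signals $(x\pm\varepsilon w)/\sqrt{1+\varepsilon^2}$ can produce $z=\operatorname{sign}(\Phi x)$. Their mean squared distance to the line of a unit vector $u$ is
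$$1-\frac{|\langle x,u\rangle|^2+\varepsilon^2|\langle w,u\rangle|^2}{1+\varepsilon^2}\ge\frac{\varepsilon^2}2 .$$

(ii) The standard packing of sparse vectors gives $Q\ge\max(16,e^{ck_0})$ vectors $w_j\in\Sigma_{s-1}$, orthogonal to $e_1$, at mutual distances at least $c$. For bounded $k_0$, unimodular multiples of $e_2$ suffice. Take $r=c\sqrt{k_0/m}\le1/2$ with $\pi^4mr^2\le\frac14\log Q$. The lines $\mathbb C(e_1+\tau rw_j)$ are $c\tau r$-separated.

Draw $j$ uniformly and observe the normalization of $e_1+\tau rw_j$. Let $q_i$ be the number
$$\tau^{-1}\arg\big(1+\tau r\,\phi_i\cdot w_j/\Phi_{i1}\big)$$
rounded to an integer toward zero. Then $z_i=\operatorname{sign}(\Phi_{i1})e^{\mathrm i\tau q_i}$ is an admissible observation. For integers $l\ge1$,
$$p_l:=\mathbb P(|q_i|\ge l\mid\Phi_{i1})\le\exp\big(-l^2|\Phi_{i1}|^2/(\pi r)^2\big).$$
Since $-p\log p\le\min(\sqrt p,1-p)$, the entropy of $q_i$ given $\Phi_{i1}$ is at most
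$$3\sum_{l\ge1}\mathbb E\sqrt{p_l}\le3\sum_{l\ge1}\frac{2\pi^2r^2}{l^2}=\pi^4r^2 .$$
The mutual information between $j$ and $(\Phi,z)$ is thus at most $\frac14\log Q$. By Fano's inequality, any guess of $j$ fails with probability at least $1/2$. Apply this to the line nearest to $\mathbb C\hat x$, and fix the worst $j$. ∎

## VI. Noise levels beyond $\pi/2$

Fix any $\tau\in[0,\pi)$ and set
$$\beta=\pi-\tau,\qquad L=\lfloor\pi/\beta\rfloor,\qquad\lambda=\tfrac13\big(\beta-\tfrac\pi{L+1}\big)\in(0,\pi/6].$$
Each observation excludes an open arc of half-width $\beta$ around $-z_i$. We say that row $i$ *rejects* $u$ if $\bar z_i(\Phi u)_i\notin K_{\tau+\lambda}$.

For a nonempty compact set $U$ of unit vectors, pick $u_0\in U$. Then pick successively $u_j\in U$ farthest from $\operatorname{span}(u_0,\dots,u_{j-1})$. Define $V(U)=\operatorname{span}(u_0,\dots,u_{L-1})$.

**Lemma 7.** *Let $\Phi$ be Gaussian and $t\ge1$. With probability at least $1-e^{-\ell}$, the following holds for all $z$, $m'$ and nonempty compact $U\subset\Sigma_t$. If each point of $U$ is rejected by at most $m'$ rows, then*
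$$\max_{u\in U}d(u,V(U))\le C\big((m'+t\ell)/m\big)^{1/(2L)}.$$

*Proof.* Let $d_j$ be the distance from $u_j$ to the span of its predecessors, so that $1=d_0\ge\dots\ge d_L$. We must bound $d_L$, which we may assume positive. Let $\mathcal A$ be the set of rows $\phi$ such that, for each $0\le j\le L$, the number $\phi\cdot u_j$ is nonzero and makes an angle less than $\lambda$ with $\zeta_j=e^{2\pi\mathrm ij/(L+1)}$.

Some $\zeta_j$ is within an angle $\pi/(L+1)=\beta-3\lambda$ of $-z_i$. Hence each row in $\mathcal A$ rejects some $u_j$, and $\mathcal A$ contains at most $(L+1)m'$ rows of $\Phi$.

By Gram–Schmidt, $(\phi\cdot u_j)_j$ is distributed as $\Gamma\operatorname{diag}(d_j)(\gamma_j)_j$, with $\Gamma$ lower triangular with unit diagonal. The greedy choice gives $|\Gamma_{jl}|\le1$, so $\|\Gamma^{-1}\|\le C$. On the polydisc with center $(d_L\zeta_j)_j$ and radii $d_L\sin\lambda$, this vector therefore has density at least $c\prod_jd_j^{-2}\ge cd_L^{-2}$. Consequently, $\mathbb P(\mathcal A)\ge cd_L^{2L}$.

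Each possible $\mathcal A$ is an intersection of $2L+2$ real halfspaces with $t$-sparse complex normals. By Sauer's lemma, these sets have at most $\Pi=(n^t(2m+1)^{2t})^{2L+2}$ traces on $2m$ points. Let $\mathbb P_m$ be the empirical law of the rows. The relative Vapnik–Chervonenkis inequality [14, Thm. 5.1] gives, with probability at least $1-e^{-\ell}$ and for all these sets,
$$\mathbb P(\mathcal A)\le2\,\mathbb P_m(\mathcal A)+4(\log(4\Pi)+\ell)/m .$$
The right side is at most $C(m'+t\ell)/m$. ∎

**Theorem 8.** *Let $0\le\tau<\pi$ and $L=\lfloor\pi/(\pi-\tau)\rfloor$.*

*(i) For Gaussian $\Phi$, there is a decoder returning a subspace $V$ of dimension at most $L$ such that, with probability at least $1-e^{-\ell}$, for all $x\in\Sigma_s$ and all admissible noises,*
$$d(x,V)\le C(s\ell/m)^{1/(2L)}.$$

*(ii) Let $n\ge L$. For any matrix, any $m$, and any decoder returning subspaces of dimension $L'<L$, some $1$-sparse unit signal and some admissible noise give $d(x,V)\ge\sqrt{1-L'/L}$.*

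*Proof.* (i) Apply Lemma 7 with $m'=0$ to $U=\{u\in\Sigma_s:\bar z_i(\Phi u)_i\in K_\tau\ \forall i\}$.

(ii) The $L$ phases $\operatorname{sign}\Phi_{i1},\dots,\operatorname{sign}\Phi_{iL}$ leave free an open arc of length at least $2\pi/L\ge2\beta$. Put $-z_i$ at its midpoint. Each of $e_1,\dots,e_L$ can then produce $z$, while $\sum_{j\le L}d(e_j,V)^2\ge L-L'$. ∎

In particular, for $n\ge2$, the level $\pi/2$ is the exact threshold for estimating the line $\mathbb Cx$.

## VII. Tensor projected back-projection

The decoder of Thm. 8 is an exhaustive search. The number of measurements used by our efficient decoder is set by a moment problem in the plane.

**Definition.** A law on $\mathbb C$ is *$\tau$-admissible* if it is supported on $K_\tau$ and its modulus is distributed as $|\gamma|$. We denote by $D(\tau)$ the least integer $D$ such that no $\tau$-admissible law has the moments of $\gamma$, in $\zeta$ and $\bar\zeta$, up to total degree $D$.

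**Lemma 9.** *We have $L\le D(\tau)<\infty$ for $\tau<\pi$, and $D(\tau)=1$ for $\tau<\pi/2$. Moreover, $D(\tau)\sim\pi/(\pi-\tau)$ as $\tau\to\pi$.*

*Proof.* The interval $[-\tau,\tau]$ contains $L$ angles with spacing $2\pi/L$. If $\theta$ is uniform on them and independent of $\gamma$, then $|\gamma|e^{\mathrm i\theta}$ has the moments of $\gamma$ up to degree $L-1$. Thus $D\ge L$. If $\tau<\pi/2$, every admissible law has a nonzero mean, so $D=1$.

As $D$ is nondecreasing in $\tau$, we may now assume $\beta<\pi/2$. Write $\zeta=-(X+\mathrm iY)/\sqrt2$, so that $X,Y$ are independent standard normal variables when $\zeta=\gamma$. For even $q$, let $a$ and $b$ be the largest and the smallest positive zeros of the Hermite polynomial $\mathrm{He}_q$. Put
$$f=\frac{\mathrm{He}_q(X)}{X-a},\qquad g=\frac{\mathrm{He}_q(Y)}{Y^2-b^2},\qquad P=\big((2aX-a^2)\tan^2\beta-Y^2\big)f^2g^2 .$$
If $P>0$, then $X>0$ and $|Y|<X\tan\beta$. Hence $P\le0$ on $K_\tau$.

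Orthogonality gives $\mathbb E[(X-a)f^2]=\mathbb E[(Y^2-b^2)g^2]=0$. The Gaussian mean of $P$ is therefore $(a^2\tan^2\beta-b^2)\,\mathbb Ef^2\,\mathbb Eg^2$. So $D\le\deg P=4q-4$ whenever $a\tan\beta>b$. Since $a\sim2\sqrt q$ and $b\sim\pi/(2\sqrt q)$ [15], such a $q$ exists, and one can take $q\sim\pi/(4\beta)$ as $\beta\to0$. ∎

We use the complex Hermite tensors $W_{pq}$ [16], symmetric in each group of indices and defined by
$$\exp(b\cdot u+\bar b\cdot u'-u\cdot u')=\sum_{p,q\ge0}\frac{W_{pq}(b)\cdot(u^{\otimes p}\otimes u'^{\otimes q})}{p!\,q!}.$$
Distinct pairs $(p,q)$ are orthogonal under the Gaussian law. For a Gaussian row, $\mathbb E|W_{pq}(\phi)\cdot T|^2\le p!\,q!\,\|T\|_2^2$, with equality if $T$ has the same symmetries. For a unit vector $w$, writing $w^{p,q}=w^{\otimes p}\otimes\bar w^{\otimes q}$, the definition gives
$$W_{pq}(e^{\mathrm i\theta}b)=e^{\mathrm i(p-q)\theta}W_{pq}(b),\qquad W_{pq}(b)\cdot w^{p,q}=W_{pq}(b\cdot w).\tag{6}$$

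For a unit vector $v$, set $I(v)=\{i:|\phi_i\cdot v|\le r\}$ and $M=m(1-e^{-r^2})$. With $b_i=\bar z_i\phi_i$, the *tensor PBP* at $v$ is
$$T_{pq}(v)=\mathsf H_N\Big(\frac1M\sum_{i\in I(v)}W_{pq}(b_i)\Big).\tag{7}$$
With all rows kept, $(p,q)=(0,1)$ and $N=s$, this is the PBP of [1] up to scale.

**Theorem 10.** *Fix $\tau\in[\pi/2,\pi)$, and let $D=D(\tau)$. Let $\Phi$ be Gaussian and $m\ge Cs^D\ell^{D+1}$. An algorithm using $(mn)^C$ arithmetic operations and singular value decompositions returns a subspace $V$ of dimension at most $L$ such that, with probability at least $1-Ce^{-\ell}$, for all $x\in\Sigma_s$ and all admissible noises,*
$$d(x,V)\le C\big(s^D\ell^{D+1}/m\big)^{1/(2L)}.$$

*Proof. Step 1: a separating polynomial.* The admissible laws form a convex, weakly compact set with uniformly integrable moments. Their moment vectors up to degree $D$ thus form a compact convex set, which misses that of $\gamma$. By separation, there is a real polynomial $P=\sum_{1\le p+q\le D}c_{pq}W_{pq}$ on $\mathbb C$ with positive mean under every admissible law. Define
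$$\psi(R)=\min\{P(\zeta):|\zeta|=R,\ d(\zeta,K_\tau)\le\eta_0\}.$$
For $\eta_0=0$, a measurable choice of minimizers defines an admissible law, so $\mathbb E\psi(|\gamma|)>0$. By compactness and dominated convergence, we can fix $\eta_0\in(0,1)$ with $\kappa:=\mathbb E\psi(|\gamma|)>0$. Put $\kappa'=\kappa/(8\sum|c_{pq}|)$.

Let $\Lambda>\kappa'$ be the constant of (8) below, which depends only on $\tau$. Define, in this order,
$$1-4\vartheta=\max\big(\tfrac12,\sqrt{1-\kappa'^2/\Lambda^2}\big),\qquad t=s+\lceil s/\vartheta^2\rceil,\qquad N=\lceil(2t)^D\Lambda^2/(2\kappa')^2\rceil .$$
Finally, set $\varepsilon^2=As^D\ell^{D+1}/m$ and $r=\eta_0\varepsilon/4$, where the large constant $A$ is chosen last. The hypothesis on $m$ makes $\varepsilon$ as small as needed, and $M\ge cm\varepsilon^2$.

*Step 2: uniform estimates.* Let $\mathcal G$ be the set of $t$-sparse vectors of norm at most 2 whose real and imaginary parts have entries in $(mn)^{-2}\mathbb Z$. Then $\log|\mathcal G|\le Cs\ell$. To $y,x'\in\mathcal G$ we associate
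$$v=y/\|y\|_2\ \ (v=e_1\text{ if }y=0),\qquad h=x'-\langle x',v\rangle v,\qquad w=h/\|h\|_2\ \ (\text{if }h\ne0).$$
We claim that, with probability at least $1-Ce^{-\ell}$, all $|\Phi_{ij}|\le3\sqrt\ell$ and, for all such pairs and all $p+q\le D$,
$$\sum_{i\in I(v)}|W_{pq}(\phi_i)\cdot T|\le\Lambda M\|T\|_2\quad\text{for all $N$-sparse }T,\tag{8}$$
$$\sum_{i\in I(v)}\psi(|\phi_i\cdot w|)\ge\kappa M/2,\tag{9}$$
and, when $\|x'\|_2\ge1/2$ and $\|y-x'\|_2\le\varepsilon$,
$$\#\{i:|\phi_i\cdot x'|\sin\lambda\le|\phi_i\cdot(y-x')|+2r\}\le Cm\varepsilon^2.\tag{10}$$
The bound on the entries fails with probability at most $mne^{-9\ell}$. By a union bound, it suffices to prove each other estimate for one pair, with failure probability $e^{-k}$ where $k=Cs\ell$. In doing so, we may discard the rows with an entry above $3\sqrt\ell$.

For (8), let $a_i=W_{pq}(\phi_i)$ if $i\in I(v)$ is not discarded, and $a_i=0$ otherwise. Given the part of $\phi_i$ independent of $\phi_i\cdot v$, the quantity $W_{pq}(\phi_i)\cdot T$ is a polynomial of degree at most $D$ in $\phi_i\cdot v$ and its conjugate. Its supremum on the unit disc is at most $C$ times its Gaussian $L^2$ norm. Thus, for $\|T\|_2\le1$,
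$$\textstyle\sum_i\mathbb E|a_i\cdot T|^2\le CM,\qquad\sum_i\mathbb E|a_i\cdot T|\le(\Lambda-1)M,$$
where the second bound follows by Cauchy–Schwarz and fixes $\Lambda$.

Since $\|a_i\|_\infty\le C\ell^{D/2}$, Lemma 3 bounds the expected largest deviation of $\sum_i|a_i\cdot T|$ over these $N$-sparse $T$ by
$$C\sqrt N\,\mathbb E\big\|\textstyle\sum_i\gamma_ia_i\big\|_\infty\le C\sqrt{NM\ell^{D+1}} .$$
Talagrand's inequality [17] states that the supremum of a centered empirical process, with mean $E$, total variances at most $v_0$ and summands bounded by $b_0$, exceeds $C(E+\sqrt{v_0k}+b_0k)$ with probability at most $e^{-k}$. Here this threshold is at most
$$C\big(\sqrt{NM\ell^{D+1}}+\sqrt{Mk}+\sqrt N\,\ell^{D/2}k\big).$$
It is below $M$ for large $A$, because $D\ge2$ gives $s^{D/2+1}\le s^D$.

For (9), the variables $\phi_i\cdot w$ and $\phi_i\cdot v$ are independent, so the sum has mean $\kappa M$. By Cauchy–Schwarz, discarding rows changes this mean by at most $Cm^{-3}$. The total variance is at most $CM$. Since $w$ is $2t$-sparse, the remaining terms are bounded by $C(s\ell)^{D/2}$. Bernstein's inequality gives a deviation $C(\sqrt{Mk}+(s\ell)^{D/2}k)\le\kappa M/4$.

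For (10), write $y-x'=ax'+g$ with $g\perp x'$, $\|g\|_2\le\varepsilon$ and $|a|\le2\varepsilon$. Each counted row satisfies $|\phi_i\cdot x'|\le C(|\phi_i\cdot g|+r)$. By independence, this has probability at most $C\varepsilon^2$, and Chernoff's bound proves the claim.

We work on this event and on that of Lemma 7. Neither involves $x$ or $\xi$.

*Step 3: one back-projection makes progress.* Round the real and imaginary parts of $x$ toward zero to get $x'\in\mathcal G$. Then $x'$ is $s$-sparse, $1/2\le\|x'\|_2\le1$, and $|\phi_i\cdot(x-x')|\le r$ for all $i$.

Let $y\in\mathcal G$. By (6) and (8), $\|T_{pq}(v)\|_2\le\Lambda$, so the entries removed in (7) have modulus at most $\Lambda/\sqrt N$. For $p\ge1$ and $p+q\le D$, view $T_{pq}(v)$ as a linear map on $\mathbb C^n$ by contracting its first index. Let $E_y$ be spanned by the right singular vectors of these maps with singular value at least $\kappa'$. Then $\dim E_y\le(D\Lambda/\kappa')^2$. Put $V_y=\mathbb Cv+E_y$. We claim that
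$$\|x'-y\|_2\le\rho\ \text{ and }\ \rho\ge\varepsilon\quad\Longrightarrow\quad d(x',V_y)\le(1-4\vartheta)\rho.\tag{11}$$

We have $\|h\|_2\le\rho$, and the claim is clear if $\|h\|_2\le\rho/2$. Otherwise, each $i\in I(v)$ satisfies $|\phi_i\cdot(x-h)|\le2r$. As $b_i\cdot x\in K_\tau$, this gives $d(b_i\cdot w,K_\tau)\le4r/\varepsilon=\eta_0$, and so $P(b_i\cdot w)\ge\psi(|\phi_i\cdot w|)$. By (9), some pair $(p,q)$ satisfies
$$\Big|\frac1M\sum_{i\in I(v)}W_{pq}(b_i\cdot w)\Big|\ge4\kappa' .$$
Conjugation exchanges $p$ and $q$, so we may take $p\ge1$.

Since $\|w^{p,q}\|_1\le(2t)^{D/2}$, (6) and the choice of $N$ give $|T_{pq}(v)\cdot w^{p,q}|\ge2\kappa'$. The map $T_{pq}(v)$ thus sends $w$ to a vector of norm at least $2\kappa'$. The projection of $w$ on $E_y$ must then have norm at least $\kappa'/\Lambda$. As $d(x',V_y)\le d(h,E_y)$, (11) follows.

*Step 4: the algorithm.* Start with the list $\{0\}$ and $\rho=1$. While $\rho>\varepsilon$, do the following.

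1. Replace each $y$ in the list by a $\vartheta\rho$-net of the ball of $V_y$ with center $y$ and radius $\rho$.
2. Apply $\mathsf H_t$ to each new point, round it to the grid, and keep it if it lies in $\mathcal G$.
3. Replace $\rho$ by $(1-\vartheta)\rho$.

Each net has at most $C$ points; the algorithm aborts if the bound on $\dim E_y$ fails. There are $O(\log(1/\varepsilon))$ rounds, so the list never exceeds $\varepsilon^{-C}\le m^C$ points.

We show by induction that the list contains a point within $\rho$ of $x'$. If $y$ is such a point, the projection of $x'$ on $V_y$ lies in the ball above. By (11), some net point $y'$ is within $(1-3\vartheta)\rho$ of $x'$.

Thresholding at a level $t>s$ costs little, as in [18]. Indeed, if $t<n$, let $\Omega$ be the set of kept indices and $S=\operatorname{supp}x'$. Then $\|y'_{S\setminus\Omega}\|_2^2\le\frac s{t-s}\|y'_{\Omega\setminus S}\|_2^2$, and so
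$$\|\mathsf H_ty'-x'\|_2\le\|y'-x'\|_2+\|y'_{S\setminus\Omega}\|_2\le(1+\vartheta)\|y'-x'\|_2\le(1-2\vartheta)\rho .$$
Rounding costs at most $\vartheta\rho$, which completes the induction.

At the end, normalize the nonzero points and let $U$ consist of those rejected by at most $Cm\varepsilon^2$ rows, with $C$ as in (10). Return $V(U)$. A row that rejects $y$ satisfies $|\phi_i\cdot(y-x)|\ge|\phi_i\cdot x|\sin\lambda$, so it is counted in (10). The point within $\varepsilon$ of $x'$ therefore survives. Lemma 7 gives $d(x,V(U))\le C\varepsilon+C\varepsilon^{1/L}$. ∎

We finally test the exponent $D(\tau)$ with the low-degree method [19]. Let $\mathbb E_0$ refer to pure noise, where $\Phi$ is Gaussian and the $z_i$ are independent uniform phases, independent of $\Phi$.

**Theorem 11.** *Let $\tau<\pi$, $D=D(\tau)$ and $s^2\le n$. Let $x$ equal $s^{-1/2}$ on a uniformly random support of size $s$. There is a random noise with $\|\xi\|_\infty\le\tau$ for which the Gaussian model (1), with expectation $\mathbb E_1$, has the following property. Every polynomial $f$ of degree at most $\Delta\le s/2$ in $(\Re\Phi,\Im\Phi)$, whose coefficients are bounded measurable functions of $z$, satisfies*
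$$|\mathbb E_1f-\mathbb E_0f|^2\le\Big(e^{2(D+2)m(\Delta/s)^D}-1\Big)\operatorname{Var}_0f .$$

*Proof.* Take a $\tau$-admissible law $\nu$ with the moments of $\gamma$ up to degree $D-1$. Independently for each row, draw $\zeta_i$ from $\nu$ conditioned on $|\zeta_i|=|\phi_i\cdot x|$, and set $\xi_i=-\arg\zeta_i$. Then $b_i\cdot x=\zeta_i$ has law $\nu$, and the rest of $b_i$ is an independent Gaussian vector.

In both models, $z$ is uniform and independent of $b=(b_i)_i$. Averaging over $z$, we may thus assume that $f$ is a polynomial of degree at most $\Delta$ in $(b,\bar b)$.

Let $\nu_{pq}=\mathbb E_\nu W_{pq}/\sqrt{p!\,q!}$. It vanishes for $0<p+q<D$, and $|\nu_{pq}|\le1$ because $|W_{pq}|$ is radial on $\mathbb C$. Given $x$, the generating function shows that $\mathbb E_1W_{pq}(b_i)=\sqrt{p!\,q!}\,\nu_{pq}\,x^{\otimes(p+q)}$. Expanding $f$ in the Hermite basis and applying Cauchy–Schwarz gives
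$$|\mathbb E_1f-\mathbb E_0f|^2\le\operatorname{Var}_0f\cdot\mathbb E\Big[\Big(\sum_{p,q}|\nu_{pq}|^2\rho^{p+q}\Big)^m-1\Big]_{\le\Delta}.$$
Here $\rho=\langle x,\tilde x\rangle$ for an independent copy $\tilde x$, and the bracket keeps the powers of $\rho$ up to $\Delta$.

The overlap $s\rho$ of the two supports has $j$th factorial moment at most $(s^2/n)^j\le1$. Its $j$th moment is therefore at most the $j$th Bell number, which is at most $j^j$. Hence $\mathbb E\rho^j\le(\Delta/s)^j$ for $j\le\Delta$. All coefficients are nonnegative, so the last expectation is at most
$$\Big(1+\sum_{j\ge D}(j+1)(\Delta/s)^j\Big)^m-1\le e^{2(D+2)m(\Delta/s)^D}-1 .\qquad∎$$

Tests of degree $\Delta$ thus have a vanishing advantage when $m=o((s/\Delta)^{D})$. This concerns detection by a restricted class of tests. It is evidence that the exponent of Thm. 10 is optimal, but it does not prove hardness for all algorithms.

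## VIII. Conclusion

We have described what survives worst-case phase noise in the model of [1] with Gaussian matrices. Below $\pi/2$, the line spanned by the signal is estimated by convex programming with an error that vanishes as $m$ grows, at the optimal rate for a fixed signal. From $\pi/2$ to $\pi$, the signal is determined up to a subspace of dimension $\lfloor\pi/(\pi-\tau)\rfloor$, which tensor PBP finds from about $s^{D(\tau)}$ measurements.

Our constants deteriorate as $\tau$ approaches each threshold from below, and we have not shown that the error exponent $1/(2L)$ is optimal for $L\ge2$. It also remains to find which structured matrices satisfy the local $(\ell_1,\ell_2)$-RIP, since Thm. 2 applies to any that do.
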